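# A Short Proof of the Deconvolution Theorem for L₂-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An L₂-convex function is the infimal convolution of two L-convex functions on the integer lattice, provided that this convolution is finite somewhere and nowhere equal to $-\infty$. Tamura proved that the two L-convex functions can always be chosen so that the infimum is attained at every point. This paper gives a short proof of his theorem from the definitions alone. We show that optimal decompositions of two points, restricted to a box, can be kept within a distance that does not depend on the box. The required functions are then pointwise limits of translates of the given ones.

## 1 Introduction

Discrete convex analysis, due to Murota [5, 6], treats nonlinear discrete optimization through two conjugate classes of functions, called L-convex and M-convex. Problems of matroid intersection type lead to sums of two M-convex functions and, on the conjugate side, to convolutions of two L-convex functions, which are called L₂-convex. A natural way to study an L₂-convex function at a point is to split the point optimally between the two summands and to apply L-convex theory to each part. A theorem of Tamura [7] justifies this, after a suitable change of the summands.

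This paper gives a simpler proof of that theorem. We first fix the terminology.

Let $V$ be a nonempty finite set, and let $\mathbf Z$ and $\mathbf R$ be the sets of integers and reals. For $p,q\in\mathbf Z^V$, we write $p\wedge q$ and $p\vee q$ for the componentwise minimum and maximum. The characteristic vector of $S\subseteq V$ is $\chi_S$, and $\mathbf 1=\chi_V$. The *effective domain* $\mathrm{dom}\,f$ of a function $f$ is the set of points where $f$ is finite. We call $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ *L-convex* if $\mathrm{dom}\,f\ne\emptyset$ and the following hold:

**(SBF)** $f(p)+f(q)\ge f(p\wedge q)+f(p\vee q)$ for all $p,q\in\mathbf Z^V$;

**(TRF)** for some $r\in\mathbf R$, we have $f(p+\mathbf 1)=f(p)+r$ for all $p\in\mathbf Z^V$.

The *convolution* of $g_1,g_2:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is

$$(g_1\Box g_2)(p)=\inf\{g_1(p_1)+g_2(p_2)\mid p_1+p_2=p,\ p_1,p_2\in\mathbf Z^V\}. \tag{1}$$

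We call $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ *L₂-convex* if $\mathrm{dom}\,g\neq\emptyset$ and $g$ is the convolution of two L-convex functions. For a given pair of summands, the infimum in (1) need not be attained.

**Example 1** ([7]) On $\mathbf Z^2$, take $g_1(p)=\exp(p(2)-p(1))$ and $g_2(p)=\exp(p(1)-p(2))$. Both functions are L-convex and positive, while $g_1\Box g_2$ vanishes identically. Hence the infimum is attained nowhere. Replacing both summands by the zero function preserves the convolution and makes the infimum attained everywhere. ∎

The main result to be proved is that such a replacement always exists.

**Theorem 2** (Tamura [7]) *Every L₂-convex function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ admits L-convex functions $g_1'$ and $g_2'$ with*

$$g(q)=\min\{g_1'(q_1)+g_2'(q_2)\mid q_1+q_2=q,\ q_1,q_2\in\mathbf Z^V\}\qquad(q\in\mathbf Z^V). \tag{2}$$

In [7], this theorem yields a local optimality criterion, a proximity theorem and a description of the minimizers of an L₂-convex function. The theorem is quoted in [6, Note 8.37] and [4], and the proof in [7] is the only earlier one that we know.

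That proof passes through nine propositions. It joins points of $\mathrm{dom}\,g$ by chains of "adjacent" points and transfers almost optimal decompositions along them. It then identifies a smallest set of coordinates that diverge along a minimizing sequence, shows that this set is the same at every point, and analyzes the asymptotic slopes of $g_1$ and $g_2$ in the corresponding direction. A limit in this direction shrinks the set, and the construction is repeated up to $|V|$ times.

Our proof uses one exchange inequality, one pigeonhole argument and one limit. We move the origins of $g_1$ and $g_2$ along a minimizing sequence for a single point and take a pointwise convergent subsequence. In this way we never need to know which coordinates diverge, or how fast.

The two preparatory propositions are proved in full below, but both have antecedents. Proposition 4 is an instance of the cone superadditivity of L-convex functions established by Kobayashi, Murota and Weismantel [3]. For the top level set it is the approach property of [6, Section 7.2]. Proposition 5 is a sensitivity bound in the manner of Cook, Gerards, Schrijver and Tardos [1] and of Granot and Veinott [2]. Its closest relative is Proposition 9 of [7], which treats adjacent points and almost optimal decompositions. The idea of exchanging in both summands at once, to bring two decompositions close together, is taken from there. The simplification comes from comparing exact minimizers over a box at two arbitrary points, and from taking the limit of translates.

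The same bound gives a quantitative form of Theorem 16 of [7].

**Theorem 3** *Let $g_1,g_2$ be L-convex and $g=g_1\Box g_2$. Suppose that $g(p)=g_1(p_1)+g_2(p_2)$, where $p_1\in\mathrm{dom}\,g_1$, $p_2\in\mathrm{dom}\,g_2$ and $p=p_1+p_2$. Then for every $q\in\mathbf Z^V$ there is $q_1\in\mathbf Z^V$ with*

$$g(q)=g_1(q_1)+g_2(q-q_1),\qquad \|q_1-p_1\|_\infty\le\|q-p\|_1 .$$

Theorem 2 is proved in Section 2. Section 3 derives Theorem 3 and carries out the construction for Example 1.

## 2 Proof of the Main Result

We prepare two propositions. The first lets two points exchange any upper level set of their difference.

**Proposition 4** *Let $f$ be L-convex, $x,y\in\mathbf Z^V$ and $t\in\mathbf Z$. For $S=\{v\in V\mid x(v)-y(v)>t\}$, we have*

$$f(x)+f(y)\ge f(x-\chi_S)+f(y+\chi_S).$$

*Proof.* By (TRF), replacing $y$ by $y+t\mathbf 1$ adds the same constant to both sides, so we may assume $t=0$. We may also assume $x,y\in\mathrm{dom}\,f$. The point $w=x\wedge y$ lies in $\mathrm{dom}\,f$ by (SBF). It agrees with $y$ on $S$ and with $x$ outside $S$, and therefore

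$$\begin{aligned}
x\wedge(w+\mathbf 1)&=w+\chi_S, &\qquad x\vee(w+\mathbf 1)&=x-\chi_S+\mathbf 1,\\
y\wedge(w+\chi_S)&=w, & y\vee(w+\chi_S)&=y+\chi_S .
\end{aligned}$$

Thus (SBF) and (TRF) give

$$\begin{aligned}
f(x)+f(w)&\ge f(w+\chi_S)+f(x-\chi_S),\\
f(y)+f(w+\chi_S)&\ge f(w)+f(y+\chi_S).
\end{aligned}$$

The first inequality shows that $f(w+\chi_S)$ is finite. Add the two inequalities and cancel $f(w)+f(w+\chi_S)$. ∎

From now on, $g_1$ and $g_2$ are L-convex and $g=g_1\Box g_2$. For $q\in\mathbf Z^V$ and a positive integer $k$, put

$$F_q(x)=g_1(x)+g_2(q-x),\qquad B_k=\{x\in\mathbf Z^V\mid \|x\|_\infty\le k\}.$$

The finite boxes $B_k$ increase to $\mathbf Z^V$, so

$$\lim_{k\to\infty}\ \min_{x\in B_k}F_q(x)=g(q)\qquad(q\in\mathbf Z^V). \tag{3}$$

If $F_q$ equals $+\infty$ throughout $B_k$, every point of $B_k$ counts as a minimizer. The bound in the next proposition is independent of $k$.

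**Proposition 5** *Let $p,q\in\mathbf Z^V$, and let $a$ minimize $F_p$ over $B_k$, with $F_p(a)<+\infty$. Then some minimizer $x$ of $F_q$ over $B_k$ satisfies $\|x-a\|_\infty\le\|q-p\|_1$.*

*Proof.* Among the minimizers of $F_q$ over $B_k$, choose $x$ with $\|x-a\|_1$ smallest. Put

$$m=\|q-p\|_1,\qquad d=x-a,\qquad e=(p-a)-(q-x).$$

Suppose that $d(u)>m$ for some $u\in V$. Since $d-e=q-p$, for each $v\in V$ there are exactly $|q(v)-p(v)|$ integers $t$ for which one of $d(v)>t$ and $e(v)>t$ holds and the other fails. This excludes at most $m$ integers in all. Hence some $t\in\{0,1,\dots,m\}$ satisfies

$$\{v\in V\mid d(v)>t\}=\{v\in V\mid e(v)>t\}.$$

Call this set $S$, and note that $u\in S$. Proposition 4 gives

$$\begin{aligned}
g_1(x)+g_1(a)&\ge g_1(x-\chi_S)+g_1(a+\chi_S),\\
g_2(p-a)+g_2(q-x)&\ge g_2(p-a-\chi_S)+g_2(q-x+\chi_S).
\end{aligned}$$

The sum of these inequalities is

$$F_q(x)+F_p(a)\ge F_q(x-\chi_S)+F_p(a+\chi_S). \tag{4}$$

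Since $t\ge0$, we have $a(v)<x(v)$ for $v\in S$, so $a+\chi_S$ and $x-\chi_S$ lie in $B_k$. Thus $F_p(a+\chi_S)\ge F_p(a)$. As $F_p(a)$ is finite, (4) yields $F_q(x-\chi_S)\le F_q(x)$. This contradicts the choice of $x$, because $\|x-\chi_S-a\|_1=\|x-a\|_1-|S|$.

Hence $x-a\le m\mathbf 1$. The same argument, applied to the L-convex functions $z\mapsto g_i(-z)$ and the points $-p,-q,-a,-x$, gives $a-x\le m\mathbf 1$. ∎

**Proof of Theorem 2.** Write $g=g_1\Box g_2$ with $g_1,g_2$ L-convex, and fix $p\in\mathrm{dom}\,g$. Let $a_k$ minimize $F_p$ over $B_k$. By (3), $F_p(a_k)$ tends to $g(p)\in\mathbf R$. We consider only $k$ so large that $F_p(a_k)$, and hence $g_1(a_k)$, is finite. Define

$$g_1^k(x)=g_1(x+a_k)-g_1(a_k),\qquad g_2^k(y)=g_2(y-a_k)+g_1(a_k).$$

Each $g_i^k$ satisfies (SBF), and satisfies (TRF) with the same constant as $g_i$. Moreover,

$$g_1^k(x)+g_2^k(y)=F_{x+y}(a_k+x)\ge g(x+y)\qquad(x,y\in\mathbf Z^V). \tag{5}$$

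Since $\mathbf Z^V$ is countable and $[-\infty,+\infty]$ is compact, a diagonal argument gives a subsequence along which $g_1^k$ and $g_2^k$ converge pointwise to functions $g_1',g_2':\mathbf Z^V\to[-\infty,+\infty]$. We restrict $k$ to this subsequence.

We first check that $g_1'$ and $g_2'$ are L-convex. From $g_1^k(0)=0$ and $g_2^k(p)=F_p(a_k)$, we get $g_1'(0)=0$ and $g_2'(p)=g(p)$, so both effective domains are nonempty. Taking $y=p$ in (5), and then $x=0$, we obtain in the limit

$$g_1'(x)\ge g(x+p)-g(p)>-\infty,\qquad g_2'(y)\ge g(y)>-\infty .$$

As no limit equals $-\infty$, we can pass to the limit in sums. Hence $g_1'$ and $g_2'$ inherit (SBF) and (TRF), and so they are L-convex. Likewise, (5) gives

$$g_1'(x)+g_2'(y)\ge g(x+y)\qquad(x,y\in\mathbf Z^V). \tag{6}$$

Now let $q\in\mathbf Z^V$. By Proposition 5, $F_q$ has a minimizer over $B_k$ of the form $a_k+x_k$ with $\|x_k\|_\infty\le\|q-p\|_1$. Only finitely many integer vectors satisfy this bound, so some $x$ equals $x_k$ for infinitely many $k$. For these $k$, the equality in (5) reads

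$$g_1^k(x)+g_2^k(q-x)=\min_{z\in B_k}F_q(z).$$

Letting $k\to\infty$ and using (3), we get $g_1'(x)+g_2'(q-x)=g(q)$. Together with (6), this proves (2). ∎

## 3 Applications

When the infimum in (1) is finite and attained at one point, the sequence $a_k$ can be taken constant, and the summands need not be changed. This gives Theorem 3.

**Proof of Theorem 3.** For all large $k$, the point $p_1$ lies in $B_k$ and minimizes $F_p$ there, with a finite value. By Proposition 5, $F_q$ has a minimizer over $B_k$ in the finite set $\{x\in\mathbf Z^V\mid \|x-p_1\|_\infty\le\|q-p\|_1\}$. Some point $q_1$ of this set is a minimizer for infinitely many $k$, and (3) gives $F_q(q_1)=g(q)$. ∎

Finally, we apply the construction of Section 2 to Example 1 with $p=0$. Here $F_0(x)=2\exp(x(2)-x(1))$, so $a_k=(k,-k)$ and

$$g_1^k=\exp(-2k)\,(g_1-1),\qquad g_2^k=\exp(-2k)\,(g_2+1).$$

Both sequences converge pointwise to zero, which recovers the pair of summands given in that example.

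## References

[1] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos (1986). Sensitivity theorems in integer linear programming, *Math. Program.*, **34**, 251–264.

[2] F. Granot and A. F. Veinott, Jr. (1985). Substitutes, complements and ripples in network flows, *Math. Oper. Res.*, **10**, 471–497.

[3] Y. Kobayashi, K. Murota, and R. Weismantel (2012). Cone superadditivity of discrete convex functions, *Math. Program.*, **135**, 25–44.

[4] S. Moriguchi and K. Murota (2021). Inclusion and intersection relations between fundamental classes of discrete convex functions, arXiv:2111.07240.

[5] K. Murota (1998). Discrete convex analysis, *Math. Program.*, **83**, 313–371.

[6] K. Murota (2003). *Discrete Convex Analysis*, SIAM, Philadelphia.

[7] A. Tamura (2002). Deconvolution of an L₂-convex function, RIMS Preprint 1369, Kyoto University. See also: On convolution of L-convex functions, *Optim. Methods Softw.*, **18** (2003), 231–245. Statement numbers and comparisons above refer to the preprint.
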